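# Parameterized Complexity of Validity and Entailment in Propositional Team Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify validity and entailment, under lax and strict semantics, for propositional logic extended by any finite set of team atoms that hold in the empty team. Each problem is complete for coNP, $\Sigma_2^p$, $\Pi_3^p$ or coNEXP. Each is either FPT in the treewidth of the input, or as hard at some constant treewidth as it is in general. In particular, treewidth separates dependence from independence: validity is FPT for propositional dependence logic, but coNEXP-complete at constant treewidth for propositional independence logic.

## 1 Introduction

Team semantics evaluates formulas over sets of assignments, called teams. This gives meaning to atoms that express functional dependence [15], inclusion [3] and independence [5] between variables. Adding these atoms to propositional logic yields the logics PDL, PINC and PIND, respectively. If teams are read as database tables, then validity (VAL) asks whether a constraint is redundant, and entailment (ENT) asks whether one constraint follows from another. The logics lack classical negation, so neither problem is the dual of satisfiability.

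**Example 1.** Consider a timetable with Boolean attributes $x$ (morning class) and $y$ (laboratory class). The formula $\mathrm{dep}(x)\lor\mathrm{dep}(y)$ asks for a split of the records into a part with constant $x$ and a part with constant $y$. Such a split exists exactly when one of the four combinations of values is absent. The independence atom $x\perp y$ acts in the opposite direction: if the combinations $01$ and $10$ occur, then $00$ and $11$ must occur too. Thus atoms can forbid records, and they can demand records. Our main lower bound combines these two abilities.

Mahmood and Meier [12] analysed the parameterized complexity of model checking and satisfiability for PDL. Mahmood and Virtema [13] did so for PINC and PIND. They observed that PDL and PIND behave identically under every parameter they considered, including the arity of the atoms and the treewidth of the formula. Every problem they classified is FPT or paraNP-complete. We ask whether arity and treewidth can tell dependence from independence at all. More generally, *for which atoms do these parameters make reasoning easier?*

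Without parameters, validity is NEXP-complete for PDL [16] and coNP-complete for PINC [7, 8]. For PIND, Hannula et al. [7] proved NEXP-hardness and membership in $\mathrm{coNEXP}^{\mathrm{NP}}$. Hannula [6] showed that entailment is $\mathrm{coNEXP}^{\mathrm{NP}}$-complete for PDL and coNEXP-complete for PINC with quantifiers. He also proved $\mathrm{coNEXP}^{\mathrm{NP}}$-completeness of both problems for PIND with quantifiers. Validity for modal inclusion logic is coNEXP-hard [8]. These results place no bound on arity or treewidth.

A bound on either parameter leaves, in effect, finitely many atoms. We therefore treat all finite sets of atoms. Besides downward closure and union closure, one further property matters: an atom is *weakly union closed* if a team satisfies it whenever all its singleton subteams do.

| | Atoms of $\mathcal D$ | Example | VAL | $\mathrm{ENT}_l$ | $\mathrm{ENT}_s$ | Theorems |
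|---|---|---|---|---|---|---|
| 1 | all flat | $x\leftrightarrow y$ | coNP | coNP | coNP | 7, 8 |
| 2 | all downward closed, not all flat | $\mathrm{dep}(x)$ | $\Sigma_2^p$ | $\Pi_3^p$ | $\Pi_3^p$ | 7, 8, 9 |
| 3 | all union closed, not all flat | $x\subseteq y$ | coNP | coNP ★ | coNEXP ★ | 7, 8, 15 |
| 4 | all weakly union closed, not all union closed | $xy$ takes no value or exactly two | coNP | coNEXP ★ | coNEXP ★ | 7, 8, 15 |
| 5 | all other cases | $x\perp y$ | coNEXP ★ | coNEXP ★ | coNEXP ★ | 7, 11 |

*Table 1. The classification. The subscripts $l$ and $s$ denote lax and strict semantics, and the column VAL covers both. As in [13], teams may assign values to variables that do not occur in the input.*

**Theorem 2.** *Let $\mathcal D$ be a finite set of atoms that hold in the empty team. Validity and entailment for $\mathrm{PL}(\mathcal D)$ are complete for the classes in Table 1. The problems marked ★ remain complete on inputs of treewidth at most a constant depending on $\mathcal D$. All other problems in the table are FPT when parameterized by treewidth.*

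The resulting separation of PDL from PIND needs no complexity-theoretic assumption. Under treewidth, validity for PDL is FPT, while validity for PIND lies outside both XP and paraNP (Corollary 16).

## 2 Preliminaries

Hardness refers to polynomial-time many-one reductions. For background on parameterized complexity, see [2].

**FPT, XP and paraNP.** A problem with parameter $k$ is FPT if it is decidable in time $f(k)\cdot n^{O(1)}$ for a computable $f$. It is in paraNP if a nondeterministic machine achieves this bound, and in XP if it is decidable in time $f(k)\cdot n^{f(k)}$. We use Courcelle's theorem in the following form.

**Proposition 3** ([1], [2, Chapter 11]). *Deciding whether a finite relational structure satisfies a monadic second-order (MSO) sentence is FPT, when parameterized by the length of the sentence plus the treewidth of the Gaifman graph.*

**Atoms.** We use a propositional form of generalized atoms [10, 11]. A $k$-ary *atom* is a family $Q$ of subsets of $\{0,1\}^k$ with $\emptyset\in Q$. Put $U(Q):=\{u\mid\{u\}\in Q\}$. The atom $Q$ is

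- *downward closed* if subsets of members are members;
- *union closed* if unions of members are members;
- *weakly union closed* if every subset of $U(Q)$ is a member;
- *flat* if its members are exactly the subsets of $U(Q)$.

Flat atoms have the other three properties, and union closed atoms are weakly union closed. An atom that is downward closed and weakly union closed is flat. Hence every $\mathcal D$ belongs to exactly one row of Table 1.

The formulas of $\mathrm{PL}(\mathcal D)$ are built by $\land$ and $\lor$ from literals and expressions $Q(\mathbf x)$, where $Q\in\mathcal D$ and $\mathbf x$ is a tuple of variables of matching length. A formula without atoms is *classical*. For classical formulas we use $\neg$, $\to$ and $\leftrightarrow$ as the usual abbreviations.

**Team Semantics.** A team is a set of assignments over a common finite domain that includes the variables under consideration. A team $T$ satisfies a literal if all its members do, and a conjunction if it satisfies both conjuncts. Moreover,

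$$T\models Q(\mathbf x)\iff\{s(\mathbf x)\mid s\in T\}\in Q,$$

$$T\models\phi\lor\psi\iff T=T_1\cup T_2\text{ for some }T_1\models\phi\text{ and }T_2\models\psi.$$

This is *lax* semantics. *Strict* semantics also requires $T_1\cap T_2=\emptyset$. Variables outside the formula matter only under strict semantics, where they allow several assignments to agree on all variables of the formula.

The constancy atom $\mathrm{dep}(x)$ is $\{\emptyset,\{0\},\{1\}\}$. The dependence atom $\mathrm{dep}(\mathbf x;\mathbf y)$ says that $\mathbf x$ determines $\mathbf y$. The inclusion atom $\mathbf x\subseteq\mathbf y$ says that every value of $\mathbf x$ occurs as a value of $\mathbf y$. The independence atom $\mathbf x\perp_{\mathbf z}\mathbf y$ says that, for each value of $\mathbf z$, the values of $(\mathbf x,\mathbf y)$ form a Cartesian product. Dependence atoms are downward closed and inclusion atoms are union closed. The atom $x\perp y$ is neither downward closed nor weakly union closed.

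A formula is *valid* if every team satisfies it. We write $\phi\models\psi$ if every team satisfying $\phi$ satisfies $\psi$. The empty team satisfies every formula, and a team satisfies a classical formula iff all its members do.

A *labelling* of $T$ for $\phi$ gives a subteam to each occurrence of a subformula, as follows. The root gets $T$, conjuncts inherit the label of their parent, and disjuncts split it according to the semantics. Each leaf (literal or atom) must be satisfied by its label. Thus $T\models\phi$ iff a labelling exists.

## 3 Graph Representation of the Input

We use the graph of [12, 13]. Its vertices are the variables of $\phi$ and the occurrences of the other subformulas. Each subformula is adjacent to its immediate subformulas, and each atom forms a clique with its variables. The treewidth of this graph is $\mathsf{formula\text{-}tw}(\phi)$. For an entailment instance $(\phi,\psi)$ we take the graph of $\phi\land\psi$.

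**Strips.** Our hard instances of bounded treewidth share one shape. Fix a constant $c$. Divide the variables into at most $c$ *global* variables and *blocks* $X_1,\dots,X_n$ of size at most $c$, and put $X_{n+1}:=\emptyset$. A *chain* is a formula $\bigwedge_{i=1}^n\chi_i$ or $\bigvee_{i=1}^n\chi_i$, bracketed from the left, where $\chi_i$ has length at most $c$ and uses only global variables and variables from $X_i\cup X_{i+1}$. Missing members are tacitly filled in with $\top$ or $\bot$.

A *$c$-strip* is a combination of at most $c$ chains by $\land$ and $\lor$. An entailment instance is a $c$-strip if $\phi\land\psi$ is. A problem is hard *on strips* if, for some constant $c$, it is hard on $c$-strips given together with their blocks and chains.

**Lemma 4.** *A $c$-strip has treewidth less than $c^2+7c$.*

*Proof.* We give a path decomposition with $n$ bags. Every bag contains the global variables, the roots of the chains and the connectives above these roots. Bag $i$ also contains $X_i\cup X_{i+1}$. For each chain, it further contains the vertices of $\chi_i$ and the roots of the prefixes ending with $\chi_{i-1}$ and $\chi_i$. Every edge is covered, and the bags containing a given vertex form an interval. ∎

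**Registers and Terms.** A *register* over a fixed finite set $A$ is a tuple of variables together with a surjection from its bit patterns onto $A$. We treat it as a variable with values in $A$.

A *term* $t$ is a partial function of a bounded number of variables, given by a table. It is undefined wherever we specify no value. For a $k$-ary atom $Q$ and a term $t$ with values in $\{0,1\}^k$, let

$$T\models Q[t]\iff\{t(s)\mid s\in T,\ t(s)\text{ is defined}\}\in Q.$$

In a strip, $Q[t]$ counts as a leaf over the variables of $t$. The next lemma lets us use terms freely in reductions.

**Lemma 5.** *Let $\mathcal D$ be finite. Under either semantics, VAL and ENT for $\mathrm{PL}(\mathcal D)$ with terms reduce to the same problems without terms. The reductions map $c$-strips to $c'$-strips, for a constant $c'$.*

*Proof.* For each occurrence $Q[t]$, take a fresh tuple $\mathbf z_t$. Let the classical formula $\mathit{def}_t$ say that $t$ is defined. Let $\delta$ be the conjunction of the classical formulas saying that $\mathbf z_t=t$ whenever $t$ is defined. Obtain $\phi'$ from $\phi$ by replacing each $Q[t]$ with
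$$\neg\mathit{def}_t\lor(\mathit{def}_t\land Q(\mathbf z_t)).$$
Then $\phi$ and $\phi'$ agree on teams satisfying $\delta$.

Given a team, we may assume by renaming that its domain avoids the fresh variables. Giving each assignment one suitable extension then makes $\delta$ true and does not affect the original formulas. Hence $\phi$ is valid iff $\neg\delta\lor(\delta\land\phi')$ is valid, and $\phi\models\psi$ iff $\delta\land\phi'\models\psi'$.

In a strip, put $\mathbf z_t$ into block $i$ if $Q[t]$ occurs in the $i$th member of a chain. Then $\delta$ is a chain. ∎

## 4 Complexity of validity and entailment

We begin with the upper bounds. Let $Q_1(\mathbf x_1),\dots,Q_r(\mathbf x_r)$ be the occurrences of atoms in $\phi$. A *profile* is a tuple $R=(R_1,\dots,R_r)$ with $R_i\in Q_i$. The classical formula $\phi^R$ results from replacing $Q_i(\mathbf x_i)$ with a formula for $\mathbf x_i\in R_i$.

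The next lemma extends three known arguments to arbitrary atoms: the small-team bound of [13], the use of witnessing functions for dependence atoms (see [6]), and the singleton test of [7, 8].

**Lemma 6.** *Let the atoms of $\phi$ have arity at most $k$. The following hold under either semantics.*

1. *$T\models\phi$ iff some $K\subseteq T$ with $|K|\le2^k|\phi|$ has a labelling such that every $s\in T$ satisfies $\phi^R$, where $R$ lists the value sets of this labelling at the atoms.*
2. *If all atoms are downward closed, then $T\models\phi$ iff there is a profile $R$ such that every $s\in T$ satisfies $\phi^R$.*
3. *If all atoms are weakly union closed, then $\phi$ is valid iff $\phi^U$ is a tautology, where $U:=(U(Q_1),\dots,U(Q_r))$.*

*Proof.* The value sets of a labelling form a profile $R$. By induction, every assignment in the label of $\chi$ satisfies $\chi^R$. Conversely, an assignment $s$ satisfying $\phi^R$ can be *routed* from the root: pass it to both sides of a conjunction, and to one satisfied side of a disjunction. It then reaches only literals that it satisfies, and atoms with $s(\mathbf x_i)\in R_i$.

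(1) Take a labelling of $T$ with profile $R$. For each $i$ and $u\in R_i$, choose an assignment with value $u$ in the label of the $i$th atom. Let $K$ be the set of chosen assignments. Intersecting all labels with $K$ gives a labelling of $K$ with profile $R$. For the converse, route the members of $T\setminus K$. This changes no value set.

(2) One direction was noted above. For the other, route all members of $T$. The resulting value sets are subsets of the $R_i$.

(3) A labelling of a singleton has $R_i\subseteq U(Q_i)$ for all $i$. So if $\phi$ is valid, then $\phi^U$ is a tautology. Conversely, route any team according to $\phi^U$. The resulting value sets are subsets of the $U(Q_i)$. ∎

**Theorem 7.** *For finite $\mathcal D$, each problem in Table 1 belongs to the stated class.*

*Proof.* Validity of $\psi$ is the entailment $\top\models\psi$. Consider an instance $(\phi,\psi)$ with $n$ variables. Let $k$ be the largest arity in $\mathcal D$, and put $b:=2^k(|\phi|+|\psi|)$.

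*Arbitrary atoms.* Group the members of a team by their values on the $n$ variables, and cut each group down to at most $b$ members. By Lemma 6(1), this affects neither $\phi$ nor $\psi$. So we can guess a countermodel as a multiset of at most $b2^n$ assignments. We evaluate both formulas in deterministic exponential time by trying every $K$ of size at most $b$ and every labelling of $K$. This gives coNEXP.

*Downward closed atoms.* By Lemma 6(2),
$$\psi\text{ is valid}\iff\exists R'\,\forall s\colon s\models\psi^{R'},\qquad\quad\phi\models\psi\iff\forall R\,\exists R'\,\forall s\colon s\models\phi^R\to\psi^{R'}.\tag{1}$$
For the forward directions, consider the team of all assignments and the team of all models of $\phi^R$. This gives $\Sigma_2^p$ and $\Pi_3^p$.

*Flat or weakly union closed atoms.* Flat atoms can be replaced by classical formulas, so both problems are in coNP. For weakly union closed atoms, Lemma 6(3) puts VAL in coNP.

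*Union closed atoms under lax semantics.* By induction, all formulas are union closed. Let $T\models\phi$ and $T\not\models\psi$, and take $K$ from Lemma 6(1) for $\phi$. The teams $K\cup\{s\}$ with $s\in T$ satisfy $\phi$, and their union is $T$. So one of them falsifies $\psi$, and there is a countermodel of polynomial size.

It can be verified in polynomial time by the method of [8]. Start with the given team at every node, and repeat the following steps until nothing changes.

- Shrink the label of each leaf to its largest satisfying subteam.
- Intersect each label with that of its parent.
- Intersect the label of a conjunction with the labels of both children, and that of a disjunction with their union.

Every labelling stays inside the current labels, and the final labels form a labelling. Hence the team satisfies the formula iff the root label is unchanged. ∎

The next theorem allows infinitely many atoms. Following [13], we call the atoms of a logic *P-checkable* if $T\models\alpha$ can be decided in polynomial time, given a team $T$ and an atomic formula $\alpha$.

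**Theorem 8.** *Let $\mathcal D$ be a set of P-checkable atoms, and let the parameter be $\mathsf{formula\text{-}tw}$. Under either semantics, VAL and ENT are FPT if all atoms are downward closed, and VAL is FPT if all atoms are weakly union closed.*

*Proof.* Regard each occurrence of an atom as an atom on its distinct variables. This preserves both closure properties. These variables form a clique, so the largest arity $k$ is now at most the treewidth plus one. We compute the table of each occurrence by testing at most $2^{2^k}$ teams.

Turn the graph into a structure with unary predicates for the roots, the connectives and each possible table. Add binary relations for "immediate subformula" and for "$j$th argument", $j\le k$. This does not increase the treewidth.

A profile is described by sets $Y_u$, for bit strings $u$ of length at most $k$, where $Y_u$ contains the $i$th atom iff $u\in R_i$. An assignment is a set of variables. The statement $s\models\phi^R$ is expressed by quantifying the set of true subformulas and checking it locally. Hence the conditions in (1) and in Lemma 6(3) are MSO sentences computable from $k$. Apply Proposition 3. ∎

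We turn to lower bounds. Suppose that $Q$ is not weakly union closed, and choose a minimal $M\subseteq U(Q)$ with $M\notin Q$. Then $m:=|M|\ge2$, and all proper subsets of $M$ belong to $Q$. Identify $M$ with $\{0,\dots,m-1\}$. For a term $t$ with values in $M$, the formula
$$\mathrm{miss}(t):=Q[t]$$
says that $t$ omits some value of $M$. We call a register $v$ over $M$ a *digit*. Its *bit* $\bar v$ is $0$ if $v=0$, and $1$ otherwise.

For digits $v_1,\dots,v_n$, a team satisfies $\bigvee_i\mathrm{miss}(v_i)$ iff some tuple $\alpha\in M^n$ is not a value of $(v_1,\dots,v_n)$. Indeed, given a split, let $\alpha_i$ be a value omitted in the $i$th part. Given $\alpha$, send each assignment to the first position at which it differs from $\alpha$. For constancy atoms this observation appears in [7].

**Theorem 9.** *If $\mathcal D$ contains an atom that is not weakly union closed, then VAL is $\Sigma_2^p$-hard and ENT is $\Pi_3^p$-hard, under either semantics.*

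*Proof.* Given $\exists\mathbf y\forall\mathbf z\,\theta$, turn each $y_j$ into a digit. By the observation above, the quantified formula is true iff $\bigvee_j\mathrm{miss}(y_j)\lor\theta(\bar{\mathbf y},\mathbf z)$ is valid.

Given $\forall\mathbf x\exists\mathbf y\forall\mathbf z\,\theta$, take a further digit $h$. Let $t_i$ be $x_i$ if $h\le1$, and $h$ otherwise. Put
$$\phi:=\bigwedge_i\mathrm{miss}(t_i),\qquad\psi:=\mathrm{miss}(h)\lor\bigvee_j\mathrm{miss}(y_j)\lor\theta(\mathbf x,\bar{\mathbf y},\mathbf z).$$

Suppose that the quantified formula is true and $T\models\phi$. If $h$ omits a value on $T$, then $T\models\psi$. Otherwise each $t_i$ takes all values $\ge2$, so $\mathbf x$ has a constant value $\mathbf a$ on the assignments with $h=0$. Choose $\mathbf b$ with $\forall\mathbf z\,\theta(\mathbf a,\mathbf b,\mathbf z)$. The assignments with $(h,\mathbf y)=(0,\mathbf b)$ satisfy $\theta$, and the rest can be split among the other disjuncts.

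If the quantified formula fails at $\mathbf x=\mathbf a$, then the team of all assignments with $\mathbf x=\mathbf a$ satisfies $\phi$ and falsifies $\psi$. ∎

Our main reduction starts from a restricted form of dependency quantified Boolean formulas [14]. Its hardness follows from the usual tableau construction. We spread out the input of the machine so that a strip can locate its symbols.

**Lemma 10.** *The following problem is NEXP-hard on strips. Given a classical formula $\beta(\mathbf x,\mathbf p,\mathbf y,\mathbf q)$, decide whether there are functions $\tau_1,\tau_2$ such that $\beta(\mathbf a,\tau_1(\mathbf a),\mathbf b,\tau_2(\mathbf b))$ is false for all bit tuples $\mathbf a,\mathbf b$.*

We call such a pair of functions a *solution* of $\beta$.

*Proof.* Fix an NEXP-complete language $L$ and a nondeterministic one-tape machine for $L$ with the following input convention. Cell $1$ holds a start marker and the head. Cell $2^j$ holds the $j$th symbol of the input $\omega$, for $1\le j\le|\omega|$. Cell $2^{|\omega|+1}$ holds an end marker, and all other cells are blank. Such a machine exists, since the input can first be collected in exponential time.

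We let accepting runs loop forever in place, and we let rejecting runs get stuck. Choose $n\ge|\omega|+2$, polynomial in $|\omega|$, such that for $N:=2^n$ all runs stay within cells $1,\dots,N-2$ and all rejecting runs have fewer than $N-1$ steps.

Describe a cell by its symbol and, if the head is there, by the applicable transition to be executed next. A *tile* is a triple of descriptions, and $\Theta$ is the fixed finite set of tiles. We use the following relations and sets.

- $(p,q)\in H$ if the last two entries of $p$ are the first two entries of $q$.
- $(p,q)\in V$ if $p$ contains at most one head, and the middle entry of $q$ has the symbol and the state (or absence of the head) that result from $p$ in one step.
- For $j<n$, the set $W_j$ contains the tiles whose middle entry describes cell $2^j$ of the initial configuration.
- $B$ contains the tiles whose middle entry is a blank without the head.

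Consider maps $\tau\colon\mathbb Z_N\times\{0,\dots,N-1\}\to\Theta$ whose horizontal neighbours lie in $H$ and whose vertical neighbours lie in $V$. Require $\tau(2^j,0)\in W_j$ for $j<n$, and $\tau(a,0)\in B$ for all other $a$. By induction on $b$, the middle entries in row $b$ of such a map spell the $b$th configuration of a run. Conversely, every infinite run yields such a map. Hence a map exists iff $\omega\in L$.

Let $\mathbf x=(a,b)$ and $\mathbf y=(a',b')$ consist of $n$-bit numbers, with one block for each bit position. Let $\mathbf p,\mathbf q$ be global registers over $\Theta$. With addition modulo $N$, the equation $a'=a+1$ is expressed by
$$(a'_0\ne a_0)\land\bigwedge_{i<n-1}\big((a'_{i+1}\ne a_{i+1})\leftrightarrow(a_i\land\neg a'_i)\big).$$
When $a=a'+1$, the formula $\mathit{pow}:=(a\ne0)\land\bigwedge_i\neg(a_i\land a'_i)$ says that $a$ is a power of two. Let $\beta$ be the disjunction of

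1. $a=a'\land b=b'\land\mathbf p\ne\mathbf q$,
2. $a'=a+1\land b=b'\land(\mathbf p,\mathbf q)\notin H$,
3. $a=a'\land b'=b+1\land b'\ne0\land(\mathbf p,\mathbf q)\notin V$,
4. $b=0\land a=a'+1\land\mathit{pow}\land\bigvee_j(a_j\land\mathbf p\notin W_j)$,
5. $b=0\land a=a'+1\land\neg\mathit{pow}\land\mathbf p\notin B$.

This is a strip. A pair $\tau_1,\tau_2$ avoids the first disjunct iff both functions describe the same map $\tau$. It then avoids the other disjuncts iff $\tau$ meets the conditions above. ∎

In the next reduction, a countermodel stores a solution of $\beta$. The formula holds in every team that lacks an entry of $\tau_1$ or $\tau_2$, and in every team containing two entries that make $\beta$ true.

**Theorem 11.** *Suppose that $\mathcal D$ contains an atom $Q$ that is not weakly union closed and an atom $Q'$ that is not downward closed, possibly the same one. Then VAL is coNEXP-hard on strips, under either semantics.*

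*Proof.* Define $\mathrm{miss}$ and digits from $Q$. Let $C$ be minimal among the non-members of $Q'$ that have a superset in $Q'$. Let $P$ be a minimal member of $Q'$ containing $C$. Then
$$\text{every proper subset of }C\text{ is in }Q',\qquad\text{and if }C\subseteq R\subseteq P\text{, then }R\in Q'\text{ iff }R=P.\tag{2}$$
Fix $d\in P\setminus C$ and put $E:=P\setminus(C\cup\{d\})$.

Let $\beta$ be an instance of Lemma 10. Turn each of its variables into a digit, called a *data digit*. Let $V_1$ be the set of digits of $\mathbf x,\mathbf p$, and $V_2$ the set of digits of $\mathbf y,\mathbf q$. Write $\bar\beta$ for $\beta$ evaluated on the bits of the data digits.

We add a global digit $h$, a global register $\gamma$ over $C$, and a global tuple $\rho$ of digits. A fixed surjection maps the values of $\rho$ onto the set of *roles* $\{0,1,2,3\}\sqcup E$. Thus every assignment has a role. Each role has a set of *address digits*, as follows.

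| Role | Address digits | Purpose |
|---|---|---|
| $0$ | none | forces the atoms $Q'$ to demand further assignments |
| $1$ | $\mathbf x$ | stores an entry of $\tau_1$ |
| $2$ | $\mathbf y$ | stores an entry of $\tau_2$ |
| $3$ | all data digits | names two entries to be compared |
| $e\in E$ | none | supplies the value $e$ to $Q'$ |

The classical formula $\mathit{addr}_v$ says that $v$ is an address digit of the current role. We define three kinds of terms.

- The term $g$ is $h$ on all roles other than $0$.
- For $j\in\{1,2,3\}$, the term $w_j$ is $\gamma$ on role $0$, is $d$ on role $j$, and is $e$ on role $e\in E$.
- For $j\in\{1,2\}$ and $v\in V_j$, the term $t_v$ is $\bar v$ on roles $j$ and $3$. On role $0$ it is $h$, provided that $h\ge2$.

With $v$ ranging over the data digits, put
$$\begin{aligned}
\mathit{gap}&:=\bigvee_{r\in\rho}\mathrm{miss}(r)\lor\bigvee_v\big(\mathit{addr}_v\land\mathrm{miss}(v)\big),\\
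\mathit{test}&:=(\text{role}\ne3\lor\bar\beta)\land\bigwedge_{j=1}^3Q'[w_j]\land\bigwedge_v\mathrm{miss}(t_v),\\
\phi&:=\mathit{gap}\lor\big(\mathrm{miss}(g)\land(\text{role}\ne0\lor\mathit{test})\big).
\end{aligned}$$
Ordering the data digits by the blocks of $\beta$ makes $\phi$ a strip. We show that $\phi$ is valid iff $\beta$ has no solution.

An *address* $\alpha$ gives values to $\rho$ and to all data digits, and thereby has a role. For a team $T$, let $T_\alpha$ consist of the members that agree with $\alpha$ on $\rho$ and on the address digits of this role.

**Claim I.** Under either semantics, $T\models\mathit{gap}$ iff $T_\alpha=\emptyset$ for some address $\alpha$.

*Proof of Claim.* Given a split, let $\alpha$ assign to each digit a value omitted in the label of its disjunct. A member of $T_\alpha$ could lie in none of these labels. Conversely, if $T_\alpha=\emptyset$, then each member of $T$ differs from $\alpha$ on a digit of $\rho$ or on one of its own address digits. Send it to one such disjunct. ◁

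**Claim II.** If $\beta$ has a solution, then some team falsifies $\phi$ under lax semantics.

*Proof of Claim.* Let $\tau_1,\tau_2$ be a solution. Let $T$ consist of all assignments such that $\bar{\mathbf p}=\tau_1(\bar{\mathbf x})$ if the role is $1$, and $\bar{\mathbf q}=\tau_2(\bar{\mathbf y})$ if the role is $2$. For every $\alpha$, the pair $(h,\gamma)$ takes all its values on $T_\alpha$.

Suppose that $T$ has a labelling for $\phi$. By Claim I, some $T_\alpha$ is disjoint from the label of $\mathit{gap}$, and hence lies in the label of the other disjunct. The role of $\alpha$ is $0$, since otherwise $g$ would take all values there. So $T_\alpha$ is contained in the label $S$ of $\mathit{test}$.

The values of $w_j$ on $S$ include $C$ and lie in $P$. By (2), they include $d$. Thus $S$ contains assignments $s_1,s_2,s_3$ of roles $1,2,3$.

For $v\in V_j$, the term $t_v$ takes all values $\ge2$ on $T_\alpha$. Since $S\models\mathrm{miss}(t_v)$, the assignments $s_j$ and $s_3$ agree on $\bar v$. The bits of $s_3$ therefore have the form $(\mathbf a,\tau_1(\mathbf a),\mathbf b,\tau_2(\mathbf b))$. But $s_3$ satisfies $\bar\beta$, a contradiction. ◁

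**Claim III.** If $\beta$ has no solution, then every team $T$ satisfies $\phi$ under strict semantics.

*Proof of Claim.* It suffices to find $\alpha$ and $S$ with $T_\alpha\subseteq S\subseteq T$ such that $S$ satisfies the right disjunct of $\phi$. Then $T\setminus S\models\mathit{gap}$ by Claim I.

Suppose first that, for some $\alpha$ of role other than $0$, no member of $T_\alpha$ has $h=0$. Then $S:=T_\alpha$ works, with the empty team at $\mathit{test}$.

Otherwise, for each $\alpha$ of role other than $0$, choose $s_\alpha\in T_\alpha$ with $h=0$. For each bit tuple $\mathbf a$, fix an address $\alpha$ of role $1$ with $\mathbf x=\mathbf a$, and let $\tau_1(\mathbf a)$ be the value of $\bar{\mathbf p}$ in $s_\alpha$. Define $\tau_2$ likewise from role $2$.

As this pair is not a solution, $\beta(\mathbf a,\tau_1(\mathbf a),\mathbf b,\tau_2(\mathbf b))$ holds for some $\mathbf a,\mathbf b$. Let $s_1,s_2$ be the chosen assignments that define these two entries. Let $s_3$ be a chosen assignment of role $3$ with data digits $(\mathbf a,\tau_1(\mathbf a),\mathbf b,\tau_2(\mathbf b))$. For $e\in E$, let $s_e$ be a chosen assignment of role $e$.

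Now take any $\alpha$ of role $0$. If $\gamma$ omits a value on $T_\alpha$, put $S:=T_\alpha$. Otherwise put
$$S:=T_\alpha\cup\{s_1,s_2,s_3\}\cup\{s_e\mid e\in E\}.$$
The value set of each $w_j$ on $S$ is a proper subset of $C$ in the first case, and is $P$ in the second. So $Q'[w_j]$ holds by (2). In both cases, each $t_v$ omits $0$ or $1$, the term $g$ omits $1$, and every member of role $3$ satisfies $\bar\beta$. Hence $S\models\mathrm{miss}(g)\land\mathit{test}$. ◁

Strict satisfaction implies lax satisfaction, so Claims II and III prove the theorem for both semantics. ∎

**Example 12.** The atom $x\perp y$ can serve as both $Q$ and $Q'$. Take $M=\{00,11\}$, $C=\{01,10\}$, $P=\{0,1\}^2$ and $d=00$. Then $\mathrm{miss}$ expresses constancy, and $\phi$ consists of constancy statements, classical formulas and three further independence atoms. With constancy atoms alone, validity is FPT by Theorem 8.

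It remains to treat entailment for weakly union closed atoms. We start with the unary atom $\Diamond:=\{\emptyset,\{1\},\{0,1\}\}$, an atomic form of the nonemptiness operator of [9]. For a classical formula $\theta$ of bounded length, read as a term, $\Diamond\theta$ says that the team is empty or contains a model of $\theta$.

**Theorem 13.** *$\mathrm{ENT}_l$ for $\mathrm{PL}(\{\Diamond\})$ is coNP-hard on strips.*

*Proof.* Let $\Gamma$ be a CNF with variables $1,\dots,n$ and clauses $C_1,\dots,C_r$, where $r\ge2$. We use a global variable $\pi$ and blocks $\{u_{i,j},a_{i,j}\}$ for $i\le n$ and $j\le r$, in lexicographic order. Put $u_{i,r+1}:=\bot$ and $\mathit{at}_{i,j}:=u_{i,j}\land\neg u_{i,j+1}$. A classical strip $\mathit{wf}$ imposes the following conditions on an assignment $s$.

1. For all $i,j$, the formulas $u_{i,1}$ and $u_{i,j+1}\to u_{i,j}$ hold. So for each $i$ there is a unique $j$ with $\mathit{at}_{i,j}$. We call it the pointer $p_i(s)$.
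2. For all $i$ and all $j<r$, the formula $a_{i,j}\leftrightarrow a_{i,j+1}$ holds. We call the common value $a_i(s)$.
3. The formula $\mathit{at}_{i,j}$ implies $\pi$ for odd $j$, and $\neg\pi$ for even $j$.
4. For some $(i,j)$ with $\mathit{at}_{i,j}$, giving the value $a_{i,j}$ to variable $i$ satisfies $C_j$.

Let $\Lambda$ be the set of all literals $u_{i,j}$, $a_{i,j}$ and $\neg a_{i,j}$. Write $s\rightsquigarrow s'$ if $s$ and $s'$ differ on $\pi$, and some $\ell\in\Lambda$ is true in $s$ and false in $s'$. For models of $\mathit{wf}$ that differ on $\pi$,
$$s\rightsquigarrow s'\iff p_i(s')<p_i(s)\text{ or }a_i(s')\ne a_i(s)\text{ for some }i.$$

For $\lambda\in\{\pi,\neg\pi\}$, put
$$J(\lambda):=\neg\lambda\lor\bigvee_{\ell\in\Lambda}\big((\ell\lor\neg\lambda)\land\Diamond(\neg\ell\land\neg\lambda)\big).$$
A team $S$ satisfies $J(\lambda)$ iff every $s\in S$ satisfying $\lambda$ has a $\rightsquigarrow$-successor in $S$. Indeed, such an $s$ must lie in the label of a disjunct whose $\ell$ it satisfies, and there $\Diamond$ supplies a successor. Conversely, put each such $s$ together with a successor into the corresponding disjunct, and put all models of $\neg\lambda$ into the first disjunct. Lax semantics allows these labels to overlap.

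The instance is the strip
$$\phi:=\mathit{wf}\land\bigwedge_{j\le r}\Diamond\mathit{at}_{1,j},\qquad\psi:=\neg u_{1,r}\lor\big(J(\pi)\land J(\neg\pi)\big).$$

Suppose that $\Gamma$ has a model. For $j\le r$, let $s_j$ store this model, have all pointers equal to $j$, and give $\pi$ the matching parity. The team $\{s_1,\dots,s_r\}$ satisfies $\phi$. In a labelling for $\psi$, the label of the right disjunct would contain $s_r$. Its member of least index would have no successor in that label. Hence $\phi\not\models\psi$.

Suppose that $\Gamma$ is unsatisfiable, and let $T\models\phi$ be nonempty. Choose $s_j\in T$ with $p_1(s_j)=j$ for each $j$. Then $s_{j+1}\rightsquigarrow s_j$ for all $j<r$.

Assume that no $j<r$ has $s_j\rightsquigarrow s_{j+1}$. Then all $s_j$ store the same truth values, and $p_i(s_j)\le p_i(s_{j+1})$ for all $i$. These inequalities are strict by condition 3, so $p_i(s_j)=j$ for all $i,j$. By condition 4, the common truth values satisfy every clause, a contradiction.

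So $s_j\rightsquigarrow s_{j+1}$ for some $j<r$. Every member of
$$S:=\{s_j,\dots,s_r\}\cup\{s\in T\mid p_1(s)=r\}$$
has a successor in $S$; for the members with $p_1=r$, take $s_{r-1}$. Since $T\setminus S\models\neg u_{1,r}$, we get $T\models\psi$. ∎

To transfer lower bounds between atoms, we let the premise demand spare assignments, which can then fill up the value sets of atoms. Let $Q\in\mathcal D$ be $k$-ary, let $f\colon\{0,1\}^l\to\{0,1\}^k$, and let $W\subseteq\{0,1\}^k$. We say that the atom
$$Q^{f,W}:=\{R\subseteq\{0,1\}^l\mid f(R)\cup F\in Q\text{ for some }F\subseteq W\}$$
is *derived* from $\mathcal D$. Note that $Q=Q^{\mathrm{id},\emptyset}$.

Under strict semantics, two disjuncts can also compete for a single spare assignment. This effect underlies the failure of union closure shown in [8]. That strict inclusion can simulate dependence in the presence of quantifiers is due to [4].

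**Lemma 14.** *Suppose that some $Q_0\in\mathcal D$ has a member containing a tuple $d\notin U(Q_0)$. Let $\mathcal E$ be a finite set of atoms derived from $\mathcal D$. Under either semantics, ENT for $\mathrm{PL}(\mathcal E)$ on strips reduces to ENT for $\mathrm{PL}(\mathcal D)$ on strips. Under strict semantics, the conclusion of the given instance may also contain constancy atoms.*

*Proof.* Let $P$ be a minimal member of $Q_0$ containing $d$, and put $E:=P\setminus\{d\}$. Then $E\ne\emptyset$, and
$$\text{if }d\in R\subseteq P\text{, then }R\in Q_0\text{ iff }R=P.\tag{3}$$

Let $(\phi,\psi)$ be the given strip. Give each occurrence $\alpha$ of a derived atom $Q^{f,W}$ the *marks* $(\alpha,w)$ for $w\in W$. Give each occurrence of a constancy atom one mark. A mark belongs to block $i$ if its atom occurs in the $i$th member of a chain. Add an unused mark to each block, and number the marks $1,\dots,r$ block by block.

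Take new variables $u_1,\dots,u_r$ in the corresponding blocks, and put $u_{r+1}:=\bot$. Add a global variable $z$ and a global register $e$ over $E$. An assignment is *real* if $z=0$, and *spare* otherwise. A spare *carries* mark $j$ if it satisfies $u_j\land\neg u_{j+1}$. Let the term $t_j$ be $d$ on real assignments, and $e$ on spares carrying $j$. Put
$$\sigma:=\bigwedge_j(u_{j+1}\to u_j)\land\bigwedge_jQ_0[t_j].$$
In a team satisfying $\sigma$, each spare carries at most one mark. If the team has a real member, then by (3) every mark is carried by spares with all values of $e$.

For $\chi\in\{\phi,\psi\}$, obtain $\chi^\circ$ by replacing the leaves as follows.

- A literal $\ell$ becomes $z\lor\ell$.
- An occurrence $\alpha=Q^{f,W}(\mathbf x)$ becomes $z\lor Q[t_\alpha]$. Here $t_\alpha$ is $f(\mathbf x)$ on real assignments, and $w$ on spares that carry $(\alpha,w)$ and no other mark of $\alpha$.
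- An occurrence $\mathrm{dep}(x)$ with mark $j$ becomes
$$z\lor\big((z\lor x)\land Q_0[t_j]\big)\lor\big((z\lor\neg x)\land Q_0[t_j]\big).$$

The instance $(\sigma\land\phi^\circ,\psi^\circ)$ is a strip. For the next two claims, let $T\models\sigma$, and let $T_0$ be the set of its real members.

**Claim I.** If $T_0\models\chi$, then $T\models\chi^\circ$.

*Proof of Claim.* We extend a labelling of $T_0$. Pass each spare to both sides of a conjunction and to one side of a disjunction. At a disjunction, choose the side containing the owner of its mark, if there is one. Each leaf then receives all spares carrying its marks.

At a literal, or at a leaf without real assignments, send the spares to $z$. At any other derived atom, the real assignments have a value set $R$ with $f(R)\cup F\in Q$ for some $F\subseteq W$. Send them to $Q[t_\alpha]$, together with the spares carrying $(\alpha,w)$ for $w\in F$. At any other constancy atom, send the real assignments and all spares carrying its mark $j$ to the disjunct for the constant value of $x$. There $t_j$ has value set $P$. All remaining spares go to $z$. ◁

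**Claim II.** Suppose that $T\models\chi^\circ$. Then $T_0\models\chi$ if $\chi$ uses only derived atoms. The same holds with constancy atoms, provided that the semantics is strict and $T$ has exactly one spare for each mark and each value of $e$.

*Proof of Claim.* Restrict a labelling of $T$ to $T_0$. Real assignments never lie in the label of $z$, so the literals are satisfied. At a derived atom, the value set of $t_\alpha$ is $f(R)\cup F$, where $R$ is the value set of the real assignments and $F\subseteq W$. Hence $R\in Q^{f,W}$.

Suppose that real assignments with both values of $x$ reach $\mathrm{dep}(x)$. By (3), both copies of $Q_0[t_j]$ then have value set $P$. Both labels therefore contain all spares carrying $j$, which contradicts strictness. ◁

If $\phi\models\psi$ and $T\models\sigma\land\phi^\circ$, then $T_0\models\phi$ by Claim II. So $T_0\models\psi$, and $T\models\psi^\circ$ by Claim I.

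Conversely, let $T_0$ satisfy $\phi$ and falsify $\psi$. It is nonempty, and we may assume that its domain avoids the new variables. Set these variables to $0$ in every member, and add exactly one spare for each mark and each value of $e$, respecting $u_{j+1}\to u_j$. The resulting team satisfies $\sigma$. It satisfies $\phi^\circ$ by Claim I, and falsifies $\psi^\circ$ by Claim II. ∎

**Theorem 15.** *Suppose that $\mathcal D$ contains a weakly union closed atom $Q_0$ that is not flat. Then the following hold on strips.*

1. *$\mathrm{ENT}_l$ is coNP-hard.*
2. *$\mathrm{ENT}_s$ is coNEXP-hard.*
3. *If $Q_0$ is not union closed, then $\mathrm{ENT}_l$ is coNEXP-hard.*

*Proof.* Some member of $Q_0$ contains a tuple $d\notin U(Q_0)$. Hence Lemma 14 applies, and $Q_0$ is not downward closed. Let $E$ be as in the proof of that lemma.

(1) Fix $d'\in E$. Put $f(0):=d$, $f(1):=d'$ and $W:=E\setminus\{d'\}$. By (3), the derived atom $Q_0^{f,W}$ contains $\{0,1\}$ but not $\{0\}$. So $x\lor Q_0^{f,W}(x)$ is equivalent to $\Diamond x$. Apply Theorem 13 and Lemma 14.

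(2) The constancy atom is not weakly union closed. By Theorem 11, validity for constancy atoms together with $Q_0$ is coNEXP-hard on strips. Apply Lemma 14 with premise $\top$.

(3) Let $Q_0$ be $k$-ary, and choose $A,B\in Q_0$ with $W:=A\cup B\notin Q_0$. Let $f$ map $\{0,1\}^k$ onto $W$. The derived atom $Q_0^{f,W}$ contains every singleton, as witnessed by $F=A$ or $F=B$. It does not contain $\{0,1\}^k$, so it is not weakly union closed. Apply Theorem 11 to $\{Q_0^{f,W},Q_0\}$, and then Lemma 14 with premise $\top$. ∎

*Proof of Theorem 2.* Theorems 7 and 8 give all upper bounds. Classical validity gives hardness for the unstarred coNP entries. In row 2 some atom is not weakly union closed, so Theorem 9 applies. Theorem 15 covers the starred entries of rows 3 and 4. In row 5, some atom is not downward closed and some atom is not weakly union closed. So Theorem 11 applies to validity, and hence to entailment. By Lemmas 4 and 5, all starred lower bounds hold for term-free inputs of bounded treewidth. ∎

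We finally return to the three logics of [12, 13], now with no restriction on their atoms.

**Corollary 16.** *Let the parameter be $\mathsf{formula\text{-}tw}$.*

1. *VAL and ENT for PDL, and VAL for PINC, are FPT under either semantics.*
2. *For every sufficiently large fixed bound on the treewidth, VAL and ENT for PIND are coNEXP-complete under either semantics. Atoms $x\perp y$ on single variables suffice for hardness.*
3. *For every sufficiently large fixed bound on the treewidth, ENT for PINC is coNP-complete under lax semantics and coNEXP-complete under strict semantics. Atoms $x\subseteq y$ on single variables suffice for hardness.*

*In particular, VAL for PIND belongs to neither XP nor paraNP.*

*Proof.* Item 1 is an instance of Theorem 8. At bounded treewidth, each atom has boundedly many distinct variables. Only finitely many atoms then arise, and those of PINC are union closed. So Theorem 7 gives the upper bounds in items 2 and 3. The lower bounds are rows 5 and 3 of Table 1.

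Membership in XP or paraNP would give $\mathrm{coNEXP}\subseteq\mathrm{NP}$. Since $\mathrm{NP}\subseteq\mathrm{EXP}\subseteq\mathrm{coNEXP}$, this would imply $\mathrm{NP}=\mathrm{EXP}=\mathrm{NEXP}$, contrary to the nondeterministic time hierarchy theorem. ∎

## 5 Concluding Remarks

For finite sets of atoms that hold in the empty team, three closure properties determine the complexity of validity and entailment. Validity is FPT in the treewidth exactly when all atoms are downward closed or all are weakly union closed. Entailment is FPT exactly when all atoms are downward closed, where the lax case assumes $\mathrm P\ne\mathrm{NP}$.

The agreement between PDL and PIND observed in [13] therefore ends with validity. At every fixed arity of at least two, validity is $\Sigma_2^p$-complete for PDL and coNEXP-complete for PIND. A downward closed formula only has to be tested on the team of all assignments. A countermodel to a PIND formula may have to encode an exponentially long computation, even at constant treewidth.

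We have not optimized the treewidth in our reductions, and the least value at which validity for PIND becomes coNEXP-hard is open. Our classification does not cover atoms that fail in the empty team. We also leave open the complexity of validity when the parameter is the number of disjunctions.

## References

[1] B. Courcelle. The monadic second-order logic of graphs I: Recognizable sets of finite graphs. *Information and Computation* 85, 1990.

[2] J. Flum and M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.

[3] P. Galliani. Inclusion and exclusion dependencies in team semantics: On some logics of imperfect information. *Annals of Pure and Applied Logic* 163, 2012.

[4] P. Galliani, M. Hannula and J. Kontinen. Hierarchies in independence logic. In *CSL*, 2013.

[5] E. Grädel and J. Väänänen. Dependence and independence. *Studia Logica* 101, 2013.

[6] M. Hannula. Validity and entailment in modal and propositional dependence logics. *Logical Methods in Computer Science* 15(2), 2019. arXiv:1608.04301.

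[7] M. Hannula, J. Kontinen, J. Virtema and H. Vollmer. Complexity of propositional logics in team semantic. *ACM Transactions on Computational Logic* 19, 2018. arXiv:1504.06135.

[8] L. Hella, A. Kuusisto, A. Meier and J. Virtema. Model checking and validity in propositional and modal inclusion logics. *Journal of Logic and Computation* 29, 2019. arXiv:1609.06951.

[9] L. Hella and J. Stumpf. The expressive power of modal logic with inclusion atoms. In *GandALF*, 2015.

[10] J. Kontinen, J.-S. Müller, H. Schnoor and H. Vollmer. Modal independence logic. arXiv:1404.0144.

[11] A. Kuusisto. A double team semantics for generalized quantifiers. *Journal of Logic, Language and Information* 24, 2015.

[12] Y. Mahmood and A. Meier. Parameterised complexity of model checking and satisfiability in propositional dependence logic. arXiv:1904.06107.

[13] Y. Mahmood and J. Virtema. Parameterized complexity of propositional inclusion and independence logic. arXiv:2105.14887.

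[14] G. Peterson, J. Reif and S. Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. *Computers & Mathematics with Applications* 41, 2001.

[15] J. Väänänen. *Dependence Logic*. Cambridge University Press, 2007.

[16] J. Virtema. Complexity of validity for propositional dependence logics. *Information and Computation* 253, 2017.
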